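# Memory–Regret Tradeoffs for Online Prediction over the Permutahedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a player who predicts permutations of $n$ objects for $T$ trials against an oblivious adversary and keeps only $B$ bits between trials. When $B$ is at least a sufficiently large constant times $n\log n+\log^2T$, the minimax expected regret is $\Theta\big(n^2\sqrt{T\max\{1,n\log T/B\}}\big)$. When $T\le n^4$, it is $n^2\sqrt T+n^2T4^{-B/n}$ up to factors polylogarithmic in $n$, for every $B$.

## 1. Introduction

Let $S_n$ be the set of permutations of $[n]=\{1,\dots,n\}$, written as vectors. Online prediction over the permutahedron is the following game. At trial $t=1,\dots,T$:

1. The player chooses $\sigma_t\in S_n$.
2. A vector $\ell_t\in[0,1]^n$ is revealed.
3. The player pays $\sigma_t\cdot\ell_t$.

If $\ell_t$ lists the processing times of $n$ jobs and $\sigma_t$ their priorities, the payment is the total completion time. The regret is
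$$\sum_{t=1}^T\sigma_t\cdot\ell_t-\min_{u\in S_n}\sum_{t=1}^Tu\cdot\ell_t .$$

Yasutake, Hatano, Kijima, Takimoto and Takeda [11] obtained expected regret $O(n^2\sqrt{T\log n})$ while storing $n$ real numbers, where PermELearn [4] stores $n^2$. We ask how much further the space can be reduced.

A *$B$-bit player* carries a state in $\{0,1\}^B$ from one trial to the next. It knows $t$ and may use fresh random bits. Work space within a trial is not counted. The adversary is oblivious, meaning that it fixes all losses in advance. Let $R(n,T,B)$ be the minimax expected regret of such players. Throughout, $n,T\ge2$, $B\ge1$, logarithms have base 2, and
$$\Lambda=\lceil\log(nT)\rceil,\qquad s^*=\max\{1,\ n\log T/B\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $B\ge C(n\log n+\log^2T)$,*
$$R(n,T,B)=\Theta\big(n^2\sqrt{s^*T}\big).$$

**Theorem 2.** *Suppose that $\Lambda^2\le n$, and that $T\le n^4$ or $B\le n\log(n/32)$. Then, up to a factor $\Lambda^{O(1)}$, $R(n,T,B)$ equals*
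$$n^2\sqrt T+n^2T\,4^{-B/n}.$$

These bounds have three consequences.

- For large $T$, regret $O(n^2\sqrt T)$ requires $\Omega(n\log T)$ bits. At the optimal regret, $O(n)$ words of $\log T$ bits cannot be improved.
- The regret $O(n^2\sqrt{T\log n})$ of [11] takes $\Theta(n/\log n)$ such words when $\log^2n\le\log T\le n/\log n$.
- As $n\to\infty$, regret $n^2T^{1/2+o(1)}$ takes $(\frac14+o(1))\,n\log T$ bits if $T=n^\alpha$ with fixed $0<\alpha\le4$. The requirement then stops growing in order: it is $\Theta(n\log n)$ throughout $n^4\le T\le2^{\sqrt n}$.

With unlimited memory the minimax regret is $\Theta(n^2\sqrt T)$; see Ailon [1]. The larger lower bound stated in [11] therefore does not hold. Its reduction uses loss vectors with equal coordinates, on which all permutations tie. To our knowledge, all earlier algorithms for this game store at least $n$ full-precision numbers.

Memory–regret tradeoffs are known up to logarithmic factors for the experts problem [6, 7, 9], but they give nothing useful for $n!$ experts. The closest lower bounds concern estimation. Braverman, Garg and Woodruff [2] showed that the coin problem needs logarithmically many bits per coin. Wu, Wang and Deng [10] bounded the Fisher information that a finite state retains in streaming mean estimation. Our Lemma 7 is a Bernoulli counterpart of their Lemma B.3, and its rate is not new.

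The main work here is to match the lower bounds on adversarial losses. We keep exact counters for only a small secret sample of jobs. Sampling and rounding create errors when the cumulative losses move, and the player recovers their cost by betting on those same movements. The bets must respect all the constraints of the permutahedron, so the jobs cannot be treated separately.

## 2. Preliminaries

Write $x(S)=\sum_{i\in S}x_i$ and $f(k)=k(k+1)/2$. The permutahedron $P_n$ is the convex hull of $S_n$. By Rado's theorem [8], $p\in P_n$ if and only if $p(S)\ge f(|S|)$ for all $S\subseteq[n]$, with equality for $S=[n]$. In particular,
$$\Big(1+\sum_{j\ne i}a_{ij}\Big)_{i\in[n]}\in P_n\quad\text{if } a_{ij}\ge0\text{ and }a_{ij}+a_{ji}=1. \tag{1}$$

To *predict* $p\in P_n$ means to draw a permutation with mean $p$. To *round* a number to a discrete set means to choose one of its two neighbours in the set, with fresh randomness and preserving the mean. Given a partition of $[n]$, the vector $\overline x$ is obtained by averaging $x$ on each part.

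We measure infeasibility by
$$V(y)=\max_{S\subseteq[n]}\{f(|S|)-y(S)\}.$$

**Lemma 1.** *Let $y\in\mathbb R^n$.*

*(a) Some $p\in P_n$ satisfies $\ell\cdot p\le\ell\cdot y+V(y)$ for all $\ell\in[0,1]^n$.*

*(b) The maximum defining $V(y)$ is attained by a set $\{i:y_i<\tau\}$.*

*(c) For any partition, $\|y-\overline y\|_\infty\le\rho$ implies $V(y)\le V(\overline y)+\rho^2/2$.*

*Proof.* Put $S_\tau=\{i:\ell_i>\tau\}$. Sorting $\ell$ gives
$$\min_{p\in P_n}\ell\cdot(p-y)=\int_0^1\big(f(|S_\tau|)-y(S_\tau)\big)\,d\tau\le V(y),$$
and (a) follows from the minimax theorem.

Since $f(k)=\max_\tau\{\tau k-\frac12(\tau-\frac12)^2\}$, exchanging two maxima gives (b) and
$$V(y)=\max_\tau\Big\{\sum_i(\tau-y_i)_+-\tfrac12(\tau-\tfrac12)^2\Big\}.$$

For (c), bound the convex function $z\mapsto(\tau-z)_+$ by its chord on $[\overline y_i-\rho,\overline y_i+\rho]$. The linear terms cancel within each part, so
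$$\sum_i(\tau-y_i)_+\le\frac12\sum_\pm\sum_i(\tau\pm\rho-\overline y_i)_+\le V(\overline y)+\tfrac12(\tau-\tfrac12)^2+\tfrac12\rho^2.\qquad\square$$

## 3. Algorithms

We give two algorithms, ScoreLearn for Theorem 1 and CellLearn for Theorem 2. A comparator $u\in S_n$ is fixed throughout this section.

### 3.1 Main Structure

Both algorithms update a coarse state from a few exact counters. The *timer* of Fig. 1 decides when to do so and also supplies the bets. A *run* of the timer lasts until it rings or is stopped from outside. A stream *rises by $a$* if its sum over some interval of trials in the run is at least $a$.

> **Fig. 1. Timer**
>
> Input: $N$ streams, given as $g_t\in\{-1,0,1\}^N$, and an integer threshold $\Gamma\ge1$.
>
> 1. At the start of each dyadic interval of the run, choose a stream uniformly at random. Ring at the end of the interval if that stream's sum over the interval is at least $\Gamma$.
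> 2. At the start of the run, choose a further uniform stream $J$ and set $q=0$. At each trial, output the bet $b_t=q\,\mathbf e_J$. After seeing $g_t$, set $q\leftarrow(q+g_{t,J})_+$. If $q=\Gamma$, reset it to $0$.

We always have $\log N=O(\Lambda)$, so a timer uses $O(\Lambda^2)$ bits. Put $A=4N\Lambda^2$. The *ideal timer* also rings as soon as some stream has risen by $A\Gamma$.

**Lemma 2.** *Fix the input and the outside stopping time of a run.*

*(a) The ideal timer rings only if some stream has risen by $\Gamma$. During its run, no stream rises by more than $A\Gamma$.*

*(b) The real and ideal timers differ with probability at most $(nT)^{-2}$.*

*(c) The ideal timer satisfies*
$$\mathbb E\sum_tb_t\cdot g_t\ \ge\ \frac{\Gamma^2}{2N}\Pr[\text{it rings}]-\frac12\,\mathbb E[\text{length of the run}].$$

*Proof.* Part (a) is immediate.

For (b), take the first interval to be completed on which a stream sums to $A\Gamma$. It contains $2N\Lambda$ disjoint intervals with sum $2\Lambda\Gamma$. Each is a disjoint union of at most $2\Lambda$ dyadic intervals, one of which has sum at least $\Gamma$. The timer misses all of these with probability at most $(1-1/N)^{2N\Lambda}\le(nT)^{-2}$.

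For (c), the value $q'=(q+g_{t,J})_+$ satisfies $2qg_{t,J}\ge q'^2-q^2-1$. So the total gain is at least $\Gamma^2/2$ per reset, minus half the length. A reset occurs if stream $J$ rises by $\Gamma$. Since $J$ is independent of the ringing time, (a) completes the proof. □

We give each possible run its own coins. In both algorithms, the coins of step 1 affect the rest of the computation only by ending the run. Bets affect only predictions, and predictions never affect the state. The secret indices chosen for a run affect only their own counters and the predictions until the run ends.

Hence Lemma 2 applies after conditioning on the other coins, and the secret indices are independent of the input and duration of their run.

There are at most $nT$ runs, so we analyze ideal timers. By Lemma 2(b), this changes the expected regret by at most $n$. If the real execution departs from the ideal one and meets an undefined operation or exceeds its storage, it may act arbitrarily.

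### 3.2 Prediction with Scores

In this subsection the losses are binary. General losses can be rounded to $\{0,1\}$ on arrival without changing the expected regret against $u$.

We use a pairwise version of following the perturbed leader [1, 5]. Let $F$ be the distribution function with density $(w-|z|)_+/w^2$, and let $\psi(z)=\int_{-\infty}^zF$. For scores $Z\in\mathbb R^n$, define
$$p(Z)_i=1+\sum_{j\ne i}F(Z_j-Z_i),\qquad \Psi(Z)=\sum_{i,j:\,u_i<u_j}\psi(Z_j-Z_i).$$
Then $p(Z)\in P_n$ by (1). Also $\Psi\ge0$, $\Psi(0)\le n^2w$ and $\nabla\Psi(Z)=u-p(Z)$. Taylor's theorem gives
$$X\cdot(p(Z)-u)\le\Psi(Z)-\Psi(Z+X)+\frac12\sum_{i<j}\lambda_{ij}(X_i-X_j)^2, \tag{2}$$
where $\lambda_{ij}\le1/w$ is the maximum of $F'$ between the old and new values of $Z_j-Z_i$.

Storing the cumulative loss as $Z$ and taking $w=\sqrt T$ thus gives regret $O(n^2\sqrt T)$ with $O(n\log T)$ bits. We call this the *baseline*.

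Now fix an integer $1\le s\le n$ and put
$$A=4n\Lambda^2,\qquad K=30n^5A^2,\qquad \varepsilon=K^{-3}.$$
If $T<\varepsilon^{-8}$, then $\log T=O(\log n)$ and we use the baseline. Otherwise, choose a multiple $w$ of $\varepsilon^{-4}$ in $[\sqrt{sT},2\sqrt{sT}]$ and set
$$h=\varepsilon^4w,\qquad \Gamma=\varepsilon^3w,\qquad \Gamma'=5n^3A\Gamma .$$

The algorithm works in phases, during which $Z$ is frozen. In each phase, number the jobs so that $Z_1\le\dots\le Z_n$, breaking ties by a fixed rule. Gap $k$ is *short* if $Z_{k+1}-Z_k\le(1-\varepsilon)w$, and *long* if $Z_{k+1}-Z_k\ge w$. A *cluster* is a maximal set of jobs joined by short gaps. Bars denote averages over clusters.

Let $G$ be the total loss vector of the phase. Define
$$E_k=\begin{cases}\min\{G_{k+1}-G_k,\,0\}&\text{if gap $k$ is long,}\\ G_{k+1}-G_k&\text{otherwise,}\end{cases}\qquad G'=\sum_{k<n}E_k\mathbf 1_{>k}.$$

> **Fig. 2. ScoreLearn**
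>
> Start with $Z=0$ and repeat the following phase.
>
> 1. Choose a secret residue class modulo $s$ and a secret gap $k^*\in[n-1]$, both uniformly. Set $D=0$.
> 2. Start a *closing timer* with threshold $\Gamma$ on all streams $\ell_{t,k}-\ell_{t,k+1}$. Start an *opening timer* with threshold $\Gamma'$ on the streams $\ell_{t,k+1}-\ell_{t,k}$ of the gaps that are not long. Pad both with zero streams so that $N=n$.
> 3. At each trial, with $b_t$ the bet of the closing timer, predict
> $$p(Z)-\frac{ns}{w}(D-\overline D)+\frac1w\sum_{k<n}b_{t,k}(\mathbf e_{k+1}-\mathbf e_k).$$
> Then add to $D$ the vector $d_t$ that equals $s(\ell_t-\overline{\ell_t})$ on the secret class and is zero elsewhere. Also accumulate $\ell_{t,k^*+1}-\ell_{t,k^*}$.
> 4. End the phase when a timer rings or trial $T$ ends. Add $D+(n-1)E_{k^*}\overline{\mathbf 1_{>k^*}}$ to $Z$, and round each coordinate to $h\mathbb Z$. In the new sorted order, shrink every gap exceeding $2w$ to $2w$. Translate so that $\min_iZ_i=0$.

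Let $\zeta$ be the rounding error in step 4. The change of $Z$ before shrinking is
$$X=D+(n-1)E_{k^*}\overline{\mathbf 1_{>k^*}}+\zeta .$$
Since $G-G'$ is constant on clusters, conditioning on the start and end of the phase gives
$$\mathbb EX=(G-\overline G)+\overline{G'}=G'. \tag{3}$$

Lemma 2(a) gives $-A\Gamma\le E_k\le A\Gamma'$, and $\|D\|_\infty\le n^2A\Gamma'$ throughout the phase. Hence
$$|D_i-D_j|\le K\Gamma,\qquad |X_i-X_j|\le K\Gamma\le\varepsilon w. \tag{4}$$

**Lemma 3.** *The prediction in step 3 belongs to $P_n$.*

*Proof.* The vector $v=-\frac{ns}w(D-\overline D)$ sums to zero on each cluster. By (4), $\|v\|_1\le n^3K\varepsilon^3\le\varepsilon^2/2$. Hence $v=\sum_k\alpha_k(\mathbf e_k-\mathbf e_{k+1})$, where $|\alpha_k|\le\varepsilon^2/2$ and $\alpha_k=0$ unless gap $k$ is short.

The prediction has the form (1), with the weights of $p(Z)$ changed only for adjacent pairs:
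$$a_{k,k+1}=F(Z_{k+1}-Z_k)+\alpha_k-b_{t,k}/w.$$
The first term lies in $[\frac12,1]$, and it is at most $1-\varepsilon^2/2$ for a short gap. Since $0\le b_{t,k}/w\le\varepsilon^3$, we get $a_{k,k+1}\in[0,1]$. □

Only the closing timer earns a gain. The next lemma shows that it ends about half of the phases or more. Let $\nu$ be the number of phases, and let $\nu^-$ and $\nu^+$ count the rings of the closing and opening timers.

**Lemma 4.** $\mathbb E[\nu-2\nu^-]\le w/\Gamma+2$.

*Proof.* Let
$$W(Z)=\sum_{i<j}(2w-|Z_i-Z_j|)_+^2\in[0,2n^2w^2].$$
Shrinking and translating leave $W$ unchanged. For $z\ge0$ and real $\delta$,
$$(2w-|z+\delta|)_+^2\le(2w-z)_+^2-2(2w-z)_+\delta+\delta^2 .$$
By (3) and (4), the conditional expected change of $W$ in a phase is therefore at most
$$-2\sum_{i<j}\big(2w-(Z_j-Z_i)\big)_+(G'_j-G'_i)+n^2K^2\Gamma^2 .$$
The last term is at most $w\Gamma$. Since $G'_j-G'_i\ge-nA\Gamma$, each pair contributes at most $4nAw\Gamma$.

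If the opening timer rang, the stream of some gap $k$ that is not long rose by $\Gamma'$. Its sums before and after that rise are each at least $-A\Gamma$. Thus $E_k\ge\Gamma'-2A\Gamma\ge3n^3A\Gamma$, and the pair $(k,k+1)$ contributes at most $-6n^3Aw\Gamma$.

So the expected change is at most $3n^3Aw\Gamma$ in every phase, and at most $-3n^3Aw\Gamma$ if the opening timer rang. Summing over phases gives $\mathbb E[2\nu^+-\nu]\le w/\Gamma$. The lemma follows from $\nu\le\nu^++\nu^-+1$. □

**Lemma 5.** *For each integer $1\le s\le n$, expected regret $O(n^2\sqrt{sT})$ is attainable with $O\big(n\log n+\log^2T+\frac ns\log T\big)$ bits.*

*Proof.* The baseline covers $T<\varepsilon^{-8}$, so consider a phase of ScoreLearn. If gap $k$ is long, then $\mathbf 1_{>k}\cdot p(Z)=f(n-k)\le\mathbf 1_{>k}\cdot u$. Therefore
$$G\cdot(p(Z)-u)\le G'\cdot(p(Z)-u)=\mathbb EX\cdot(p(Z)-u).$$

Apply (2). Within a cluster, $X$ differs from $D+\zeta$ by a constant. For jobs in different clusters, (4) gives $\lambda_{ij}\le2\varepsilon/w$. The expected quadratic term is thus at most
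$$\frac n{2w}\big(\mathbb E\|D\|^2+nh^2\big)+\frac{n^2\varepsilon K^2\Gamma^2}{2w}\ \le\ \frac n{2w}\mathbb E\|D\|^2+\frac{\Gamma^2}{4nw}.$$

Write $D_{<t}$ for the value of $D$ before trial $t$. Over the phase, the second term of the prediction incurs loss
$$-\frac nw\sum_tD_{<t}\cdot d_t=-\frac n{2w}\|D\|^2+\frac n{2w}\sum_t\|d_t\|^2 .$$
This cancels the term in $\|D\|^2$, and $\|d_t\|^2\le s^2\lceil n/s\rceil\le2sn$.

By Lemma 2(c), the third term of the prediction has total expected loss at most $\frac T{2w}-\frac{\Gamma^2}{2nw}\mathbb E\nu^-$. Shrinking a gap to $2w$ cannot increase $\Psi$, because $\psi$ is nondecreasing and vanishes below $-w$. Summing over phases, the expected regret is at most
$$n^2w+\frac{(sn^2+1)T}{w}+\frac{\Gamma^2}{4nw}\,\mathbb E[\nu-2\nu^-].$$
By Lemma 4, this is $O(n^2\sqrt{sT})$.

The coordinates of $Z/h$ are integers in $[0,2n\varepsilon^{-4}]$, so $Z$ takes $O(n\log(n\Lambda))=O(n\log n+\Lambda^2)$ bits. The order and the clusters are recomputed from $Z$. There are $O(n/s)$ exact counters. Each takes $O(\Lambda)$ bits, since the only denominators are cluster sizes. The timers take $O(\Lambda^2)$ bits, and $\Lambda=O(\log T)$ in this case. □

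### 3.3 Prediction with Cells

Our second algorithm keeps essentially one label in $\{0,\dots,m\}$ per job, where $1\le m\le\sqrt T$. It imitates gradient descent and replaces the constraints by the penalty $V$, in the manner of Cutkosky and Orabona [3]. Put
$$\Gamma=\lceil\sqrt T/m\rceil,\quad \eta=\frac n{4\Gamma m},\quad Q=8\Lambda^6,\quad \kappa=5Q^2,\quad \kappa'=4\Lambda^2\kappa .$$

The jobs with label $k$ form *cell* $k$, and bars now denote averages over cells. Cell $k$ has an integer offset $o_k$, and its *site* is $4\Gamma k+o_k$. For a job $i$ in cell $k$, write $x_i=4\Gamma k$ and $c_i=o_k$.

We also fix a partition of the jobs into *groups* of size $\Lambda^2$, padding the last with dummies whose streams are zero. Each group has a timer with threshold $\Gamma$ on the $2\Lambda^2$ streams $\pm\tilde d_i$ of its members, defined in Fig. 3. For each run, the group chooses a uniform secret member $i$ and keeps a counter $r_i$. All other coordinates of $r$ are zero. Let $b_i$ be the bet on $-\tilde d_i$ minus the bet on $\tilde d_i$.

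> **Fig. 3. CellLearn**
>
> Start with all labels, offsets and counters zero. At each trial:
>
> 1. Put $y=\eta\big(x+\kappa c+\kappa'(b-\overline b)\big)$. Predict a point given by Lemma 1(a).
> 2. From $\overline y=\eta(x+\kappa c)$ alone, choose a union of cells $S$ attaining $V(\overline y)$, using Lemma 1(b). Put $a=\overline{\ell_t}-\mathbf 1_S$ and $d=\ell_t-\overline{\ell_t}$.
> 3. Round $a$ and $d$ to integer vectors $\tilde a$ and $\tilde d$, using one rounding per cell for $a$. Subtract $\tilde a$ from the offsets of the nonempty cells. For each secret $i$, subtract $\Lambda^2\tilde d_i$ from $r_i$. Feed the timers.
> 4. A cell *overflows* if $|o_k|=\Gamma$. A secret job is *released* if its timer rings. A job *moves* if it is released or its cell overflows. Its target is $x_i+c_i$, plus $r_i$ if it is released.
> 5. Zero the overflowing offsets and the released counters. Clip each target to the range of the resulting sites, and round it to a site. This gives the job's new label. Restart the timers that rang.

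We always have $|c_i|\le\Gamma$ and $|b_i|\le\Gamma$. Lemma 2(a) gives $|r_i|\le Q\Gamma$.

**Lemma 6.** *CellLearn uses $n\log m+O(n+m\Lambda+\Lambda^2)$ bits and has expected regret*
$$O\big(\Lambda^{14}n^2\sqrt T+\Lambda^{28}n^2T/m^2\big).$$

*Proof.* The labels take $\lceil n\log(m+1)\rceil$ bits, the offsets $O(m\Lambda)$, and the groups $O(n+\Lambda^2)$.

Put $u'=u/\eta\in[0,4\Gamma m]^n$ and $\rho=2\eta\kappa'\Gamma=\kappa'n/(2m)$. We have $\|y-\overline y\|_\infty\le\rho$, $V(\overline y)\le\mathbf 1_S\cdot(u-\overline y)$ and $d\cdot c=0$. By Lemma 1, the prediction $p$ satisfies
$$\ell_t\cdot(p-u)\le\eta\big[(a+d)\cdot(x-u')+\kappa\,a\cdot c+\kappa'\,d\cdot b\big]+\rho^2/2. \tag{5}$$

Consider the potential
$$U=\|x+c+r-u'\|^2-\|c+r\|^2+\kappa\|c\|^2 .$$
Its first two terms sum to $\|x-u'\|^2+2(x-u')\cdot(c+r)$. The current secret members are independent of $x$ and $\tilde d$. So the expected change of $U$ in step 3 is at most
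$$-2\,\mathbb E\big[(a+d)\cdot(x-u')+\kappa\,a\cdot c\big]+\kappa n. \tag{6}$$

Step 5 changes only the summands of moving jobs. Let $i$ be such a job, and let $r_i'$ be the counter it retains. Its first term is the squared distance from its target to $u_i'-r_i'$. The latter point is within $(Q+1)\Gamma$ of the range of the sites, so clipping adds at most $(Q+1)^2\Gamma^2$. Adjacent sites are at most $6\Gamma$ apart, so rounding adds at most $9\Gamma^2$ in expectation. The second term grows by at most $(Q+1)^2\Gamma^2$. Together these are at most $3Q^2\Gamma^2$.

Suppose $i$ is not released. Then $c_i^2=\Gamma^2$ before the move. Its target is at distance $\Gamma$ from its own reset site, and the neighbouring sites are at least $3\Gamma$ from that site. With probability at least $2/3$ it keeps its label and has $c_i=0$. The third term thus falls by at least $\frac23\kappa\Gamma^2>3Q^2\Gamma^2$ in expectation, and the job does not increase $\mathbb EU$.

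If $i$ is released, its total expected increase is at most $3Q^2\Gamma^2+\kappa\Gamma^2\le2\kappa\Gamma^2$.

Since $\Gamma m\le2\sqrt T$, the initial value of $U$ is $O(nT)$, and always $U\ge-O(\kappa nT)$. Let $\nu$ be the total number of rings. Summing (6) and the changes in step 5 gives
$$\mathbb E\sum_t\big[(a+d)\cdot(x-u')+\kappa\,a\cdot c\big]\le O(\kappa nT)+\kappa\Gamma^2\,\mathbb E\nu .$$
On the other hand, Lemma 2(c) gives
$$\kappa'\,\mathbb E\sum_td\cdot b\le\frac{\kappa'nT}2-\kappa\Gamma^2\,\mathbb E\nu .$$
The terms in $\nu$ cancel. By (5), the expected regret is $O(\eta\kappa'nT+\rho^2T)$. It remains to substitute $\eta\le n/\sqrt T$ and $\kappa'=O(\Lambda^{14})$. □

### 3.4 Main Result

*Upper bound in Theorem 1.* Let $C_1\ge1$ be the constant in the space bound of Lemma 5. Take $C=4C_1$ and $s=\min\{n,\lceil2C_1s^*\rceil\}$. The algorithm fits in $B$ bits, and its regret is $O(n^2\sqrt{s^*T})$. □

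*Upper bound in Theorem 2.* For $m\le n/\Lambda$, CellLearn uses at most $n\log m+C_2n$ bits, where $C_2$ is a constant. Take
$$m=\big\lfloor\min\{2^{B/n-C_2},\ n/\Lambda,\ \sqrt T\}\big\rfloor .$$
If $m=0$, any fixed permutation has regret at most $n^2T=O(n^2T4^{-B/n})$. Otherwise Lemma 6 gives regret
$$O\Big(\Lambda^{30}\big(n^2\sqrt T+n^2T4^{-B/n}+T\big)\Big).$$
The term $T$ is at most the first term if $T\le n^4$, and at most the second if $B\le n\log n$. □

## 4. Lower Bound

We draw the losses at random, so we may fix the player's coins and treat it as deterministic. Let $M_t$ be its state after trial $t$.

As noted in the introduction, the next lemma parallels [10]. Its proof adds up information over time scales, an idea from [2].

**Lemma 7.** *Let all $\ell_{t,i}$ be independent Bernoulli variables, and put $\xi_t=\ell_t-\mathbb E\ell_t$. For $t_0\le T$ and any $\mathbb R^n$-valued function $Y$ of $M_{t_0}$,*
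$$\Big(\mathbb E\Big[Y\cdot\sum_{t\le t_0}\xi_t\Big]\Big)^2\le\frac{3nT}{s^*}\,\mathbb E\|Y\|^2 .$$

*Proof.* Normalize $\mathbb E\|Y\|^2=1$, and call the left side $\gamma^2$. Cauchy–Schwarz gives $\gamma^2\le nT/4$. It remains to show that $\gamma^2\le3BT/\log T$.

Freeze the state before time $0$ and after time $t_0$, and put $\xi_t=0$ outside $[1,t_0]$. The martingale $Y_t=\mathbb E[Y\mid\ell_{\le t}]$ is a function of $M_t$. For an integer $1\le L\le T$, let $\Xi_t=\sum_{t-2L<j\le t-L}\xi_j$. This vector has mean zero and is independent of the history up to time $t-2L$. Hence
$$L\gamma=\sum_{t=1}^{3T}\mathbb E[Y\cdot\Xi_t]=\sum_{t=1}^{3T}\mathbb E\Big[(Y_t-Y_{t-2L})\cdot\mathbb E[\Xi_t\mid M_{t-2L},M_t]\Big]. \tag{7}$$
Orthogonality of martingale increments gives $\sum_t\mathbb E\|Y_t-Y_{t-2L}\|^2\le2L$.

Hoeffding's lemma gives $\mathbb Ee^{\lambda\cdot\Xi_t}\le e^{L\|\lambda\|^2/8}$. By the variational formula for relative entropy, any distribution with mean $\mu$ has relative entropy at least $2\|\mu\|^2/L$ with respect to the law of $\Xi_t$. Measuring information in nats, we obtain
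$$\mathbb E\big\|\mathbb E[\Xi_t\mid M_{t-2L},M_t]\big\|^2\le\frac L2I(\Xi_t;M_t\mid M_{t-2L})\le\frac L2\big(H(M_t\mid M_{t-2L})-H(M_t\mid M_{t-L})\big).$$
The last step uses $H(M_t\mid M_{t-2L},\Xi_t)\ge H(M_t\mid\ell_{\le t-L})=H(M_t\mid M_{t-L})$.

Cauchy–Schwarz in (7) now yields
$$\gamma^2\le\sum_{t=1}^{3T}\big(H(M_t\mid M_{t-2L})-H(M_t\mid M_{t-L})\big).$$
Sum this over the powers of two $L\le T$. The entropies telescope, leaving $\gamma^2\log T\le3TB$. □

**Theorem 3.** *For all $n,T\ge2$ and $B\ge1$,*
$$R(n,T,B)\ge\frac{n^2}{576}\min\{T,\sqrt{s^*T}\}.$$

*Proof.* Let $\varepsilon=\frac1{24}\min\{1,\sqrt{s^*/T}\}$, and draw $\theta$ uniformly from $[-\varepsilon,\varepsilon]^n$. Given $\theta$, let the $\ell_{t,i}$ be independent Bernoulli variables with means $\frac12+\theta_i$.

For a permutation $\sigma$, put $y=\frac{n+1}2\mathbf 1-\sigma$, so that $\|y\|^2\le n^3/12$. Its expected loss is a constant minus $\theta\cdot y$. The best permutation for $\theta$ has $\theta\cdot y=\frac12\sum_{i<j}|\theta_i-\theta_j|$. The mean of this quantity is $\varepsilon n(n-1)/6\ge\varepsilon n^2/12$.

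Now let $y$ correspond to the player's choice at trial $t_0+1$. Differentiating the likelihood gives
$$\frac{\partial}{\partial\theta_i}\mathbb E[y_i\mid\theta]=\frac{\mathbb E\big[y_i\sum_{t\le t_0}\xi_{t,i}\mid\theta\big]}{\frac14-\theta_i^2}.$$
Integration by parts in each $\theta_i$ then gives
$$\mathbb E[\theta\cdot y]=\mathbb E\sum_i\omega_iy_i\sum_{t\le t_0}\xi_{t,i},\qquad \omega_i=\frac{\varepsilon^2-\theta_i^2}{2(\frac14-\theta_i^2)}\in[0,2\varepsilon^2].$$
Apply Lemma 7 for each fixed $\theta$, with $Y_i=\omega_iy_i$. It shows that
$$\mathbb E[\theta\cdot y]\le\varepsilon^2n^2\sqrt{T/s^*}\le\varepsilon n^2/24.$$
Each trial therefore contributes at least $\varepsilon n^2/24$ to the expected regret. □

The second lower bound is a counting argument. A player with few states cannot come close to most permutations.

**Theorem 4.** *If $B\le n\log(n/32)$, then $R(n,T,B)\ge2^{-12}\,n^2T\,4^{-B/n}$.*

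*Proof.* Draw $\pi$ uniformly from $S_n$, and use $\ell_t=\mathbf 1-\pi/n$ at every trial. All permutations have the same norm, so
$$\ell_t\cdot(\sigma_t-\pi)=\frac{\|\sigma_t-\pi\|^2}{2n}.$$

Put $r=n2^{-B/n}/32\ge1$. The number of integer vectors with squared norm at most $nr^2$ is at most
$$e^{n/2}\Big(\sum_{k\in\mathbb Z}e^{-k^2/(2r^2)}\Big)^n\le\big(\sqrt e\,(1+\sqrt{2\pi}\,r)\big)^n\le(6r)^n,$$
where $\sqrt{2\pi}$ is the usual Gaussian constant.

At a given trial the player has at most $2^B$ possible predictions. Hence
$$\Pr\big[\|\sigma_t-\pi\|^2\le nr^2\big]\le\frac{2^B(6r)^n}{n!}\le\Big(\frac{6e}{32}\Big)^n\le\frac12 .$$
Each trial contributes at least $r^2/4$ to the expected regret. □

*Lower bounds in Theorems 1 and 2.* Under the assumption of Theorem 1 we have $s^*\le\log T\le T$, so Theorem 3 gives the claim.

For Theorem 2, Theorem 3 supplies the term $n^2\sqrt T$. If $B\le n\log(n/32)$, Theorem 4 supplies the other term. Otherwise $T\le n^4$, and $n^2T4^{-B/n}\le1024\,T\le1024\,n^2\sqrt T$. □

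## 5. Conclusion

We determined the regret of $B$-bit players against an oblivious adversary up to constants for $B\ge C(n\log n+\log^2T)$. For $T\le n^4$, we determined it up to logarithmic factors for every $B$. In these ranges, adversarial losses are essentially no harder than independent ones.

For $T$ much larger than $n^4$, our bounds do not match in the window $n\log(n/32)<B<C(n\log n+\log^2T)$. In particular, it is open whether $(1+o(1))\log n!$ bits suffice there for nearly optimal regret. We have not optimized the running time or the logarithmic factors in Theorem 2, and our upper bounds do not cover adaptive adversaries.
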